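\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\free}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\VF}{\mathcal{V}^{\pi}_{\mathcal{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\lfloor d/2\rfloor}

\title{An Upper Bound Theorem for the Value Function Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value functions of a Markov decision process with $n$ states and $m$ actions form a finite union of convex polytopes \citep{dadashi2019}. We determine how many are needed. Earlier descriptions give $(O(m))^n$. We prove that the worst case is $\Theta(m^{\lfloor n/2\rfloor})$ for every fixed $n$, and that for even $n$ it lies between $(2m-2)^{n/2}$ and $(576m)^{n/2}$. The same bounds hold for the sub-polytope obtained by varying a policy on $n$ states of a larger process. As an application, we find a policy whose values satisfy given linear constraints in expected time $24^n m^{n/2}$ times a polynomial, and we show that the exponent $n/2$ is optimal under the strong exponential time hypothesis.
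\end{abstract}

\section{Introduction}

Most algorithms of reinforcement learning (RL) can be viewed as moving through, or around, the set $\V$ of value functions of stationary policies. \citet[Theorem 3]{dadashi2019} proved that $\V$ is a polytope, in the sense of a finite union of convex polytopes, and that so is the set obtained by varying a policy on a subset of the states.

In this paper we ask how many convex polytopes the union must contain. This number measures how far $\V$ is from being convex, and it is the number of convex programs into which a search over $\V$ can be split. With $n$ states and $m$ actions, the explicit formula of \citet{wang2022} uses $m^{2n}$ pieces. Combining that formula with the hyperplane arrangement of \citet{wu2022} gives $(O(m))^n$ pieces, the best bound that we know in the literature. We show that the correct exponent is $\lfloor n/2\rfloor$.

We prove three results for policies that are free to vary on $d\ge2$ states. The whole space $\V$ is the case $d=n$.

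\medskip
\noindent\textbf{Random partition.} Order the actions at random, and label each value function by the first action at each state whose Bellman residual has the required sign. This partitions the value functions into at most $24^d m^{d/2}$ convex sets in expectation.

\medskip
\noindent\textbf{Cover with the exact exponent.} A second construction covers the value functions with at most $40^d\,d!\,m^{\half}$ convex polytopes, each with at most $2d$ facets. This removes a factor $\sqrt m$ when $d$ is odd and fixed.

\medskip
\noindent\textbf{Matching lower bound.} For every discount factor in $(0,1)$, some processes require $(2m-2)^{\half}$ convex sets.

\medskip
The upper bounds hold for every finite process, with no assumption of general position. They do not depend on the discount factor or on the number of states where the policy is fixed. For instance, the value functions of a three-state process can always be covered by $O(m)$ convex polytopes, although there are $m^3$ deterministic policies.

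The partition can also be listed efficiently. We use this to search for a policy under linear constraints on its values, with a running time whose exponent is conditionally optimal.

\section{Preliminaries}

We work with a Markov decision process (MDP) $\langle\states,\actions,r,P,\gamma\rangle$ with $n$ states, actions $\actions=[m]=\{1,\dots,m\}$ where $m\ge2$, and discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns to each state $s$ a distribution $\pi_s$ over $\actions$. It induces a transition matrix $P^\pi$ and a reward vector $r_\pi$, and its value function is
\[
V^\pi=(I-\gamma P^\pi)^{-1}r_\pi\in\R^{\states}
\]
\citep{puterman1994}. The set of all $V^\pi$ is denoted by $\V$.

Fix a policy $\pi$ and a set $\free\subseteq\states$ of $d$ \emph{free} states. We write
\[
\VF=\{V^{\pi'} : \pi'_s=\pi_s\text{ for all }s\notin\free\},
\]
so that $\V^\pi_\states=\V$. The set $\VF$ does not depend on what $\pi$ does on $\free$. We therefore assume that $\pi$ is deterministic on $\free$.

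\subsection{Convex Covers in $\R^d$}\label{sec:covers}

A convex polyhedron is an intersection of finitely many closed half-spaces, and a convex polytope is a bounded one.

\begin{definition}[Cover Number]
The cover number $\kappa(X)$ of a set $X$ is the least number of convex polytopes whose union is $X$. We let $\kappa(d,m)$ be the supremum of $\kappa(\VF)$ over all MDPs with $m$ actions, all policies $\pi$ and all sets $\free$ of $d$ states.
\end{definition}

In this notation, the main theorem of \citet{dadashi2019} states that $\kappa(\VF)$ is finite, and their line theorem gives $\kappa(1,m)=1$.

Our upper bounds are derived from statements about the following purely geometric object.

\begin{definition}[Obstacle System]\label{def:system}
An obstacle system with parameters $(d,k,m)$ consists of affine functions $g_{0,1},\dots,g_{0,d}$ on $\R^d$ with linearly independent gradients, and arbitrary affine functions $g_{s,a}$ for $s\in[k]$ and $a\in[m]$. Its cone and its exterior are
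\[
O=\{x: g_{0,j}(x)\le0\text{ for all }j\},\qquad
X=\Big\{x\in O:\max_a g_{s,a}(x)\ge0\text{ for all }s\in[k]\Big\}.
\]
\end{definition}

Thus $X$ is what remains of a simplicial cone after removing $k$ open convex obstacles, each defined by $m$ inequalities. For a distribution $p$ on $[m]$ we write $g_{s,p}=\sum_a p(a)g_{s,a}$.

The proofs of all results are given in the appendix.

\section{The Pieces of the Space of Value Functions}

We first describe $\VF$ by inequalities. We then give the two upper bounds and the lower bound, and combine them in Section~\ref{sec:main}.

\subsection{Residuals and Brackets}

The \emph{Bellman residual} of action $a$ at state $s$ is the affine function
\[
\ell_{s,a}(V)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s')-V(s).
\]
For a distribution $p$ over actions, let $\ell_{s,p}=\sum_a p(a)\ell_{s,a}$. Define
\[
H=\{V\in\R^\states:\ell_{s,\pi_s}(V)=0\text{ for all }s\notin\free\}.
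\]

\begin{definition}[Bracket]
Given distributions $p_s^-,p_s^+$ over actions for each $s\in\free$, their bracket is
\[
\{V\in H:\ \ell_{s,p^-_s}(V)\le0\le\ell_{s,p^+_s}(V)\text{ for all }s\in\free\}.
\]
The bracket is deterministic if all these distributions are point masses.
\end{definition}

The next lemma is known: for $\free=\states$ it is the description of \citet{wang2022}. We include its short proof for completeness.

\begin{lemma}\label{lem:description}
The affine space $H$ has dimension $d$, and the functions $\ell_{s,\pi_s}$, $s\in\free$, are affine coordinates on it. Moreover,
\[
\VF=\Big\{V\in H:\ \min_a\ell_{s,a}(V)\le0\le\max_a\ell_{s,a}(V)\text{ for all }s\in\free\Big\},
\]
and every bracket is a convex polytope contained in $\VF$.
\end{lemma}

In particular, $\VF$ is the union of the $m^{2d}$ deterministic brackets. We will see that when $m$ is large, almost all of them can be discarded.

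\subsection{A Partition from Random Orders}

Choose a linear order $\prec_s$ on the actions for each $s\in\free$. For $V\in\VF$ and $s\in\free$, define
\[
\sigma_s(V)=\begin{cases}+1&\text{if }\ell_{s,\pi_s}(V)\le0,\\-1&\text{otherwise,}\end{cases}
\qquad
a_s(V)=\text{the $\prec_s$-first action $a$ with }\sigma_s(V)\,\ell_{s,a}(V)\ge0 .
\]
The action $a_s(V)$ exists by Lemma~\ref{lem:description}. A \emph{cell} is a nonempty subset of $\VF$ consisting of all the points with a given label $(\sigma_s(V),a_s(V))_{s\in\free}$.

\begin{theorem}[Partition Theorem]\label{th:partition}
The cells are convex and partition $\VF$, and each lies in a deterministic bracket. If the orders $\prec_s$ are independent and uniformly random, the expected number of cells is at most $24^d m^{d/2}$. In particular, $\VF$ is the union of at most $24^dm^{d/2}$ deterministic brackets.
\end{theorem}

Once the signs $\sigma_s$ are fixed, only one of the two inequalities of Lemma~\ref{lem:description} matters at each state, and we are left with an obstacle system. The theorem then follows from the next proposition.

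\begin{proposition}\label{prop:random}
Consider an obstacle system with parameters $(d,k,m)$, and independent uniformly random orders $\prec_1,\dots,\prec_k$ on $[m]$. For $\mathbf a\in[m]^k$ let
\[
C(\mathbf a)=\{x\in O:\ g_{s,a_s}(x)\ge0\text{ and }g_{s,b}(x)<0\text{ for all }s\in[k]\text{ and }b\prec_s a_s\}.
\]
The expected number of nonempty sets $C(\mathbf a)$ is at most $4^d\,3^k\,m^{d/2}$.
\end{proposition}

The proof charges each set to its highest vertex in a generic direction. The expected number of charged vertices is an integral over $k$ sampling rates, one for each obstacle. The $d$ constraints through a vertex split into two groups, and in a given sample either group determines the vertex. This gives two bounds on the integrand. Their geometric mean has degree $d/2$ in $m$, and it decays in each sampling rate fast enough for the integral to converge with no logarithmic loss.

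\subsection{A Cover from Projection and Separation}

For odd $d$, the exponent can be rounded down if we allow stochastic brackets and a larger dependence on $d$.

\begin{theorem}\label{th:cover}
For $d\ge2$, the set $\VF$ is the union of at most $40^d\,d!\,m^{\half}$ brackets.
\end{theorem}

Again, this is a consequence of a statement on obstacle systems.

\begin{proposition}\label{prop:cover}
Consider an obstacle system with parameters $(d,d,m)$, where $d,m\ge2$. There is a list of at most $20^d\,d!\,m^{\half}$ tuples $(p_1,\dots,p_d)$ of distributions on $[m]$ such that, for every $x\in X$, some tuple in the list satisfies $g_{s,p_s}(x)\ge0$ for all $s$.
\end{proposition}

The construction removes one obstacle at a time. If the obstacles share a point in the current region, we project from that point onto the boundary of their union. If they do not, a separating hyperplane splits the region into parts that each avoid one obstacle.

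\subsection{Value Functions That Cannot Share a Piece}

Two points of $\V$ cannot lie in a common convex subset of $\V$ if their midpoint is outside $\V$. We exhibit many such points.

\begin{theorem}\label{th:lower}
Let $d,m\ge2$ and $\gamma\in(0,1)$. There is an MDP with $d$ states, $m$ actions and discount factor $\gamma$ that has $(2m-2)^{\half}$ value functions, no two of which have a value function as their midpoint.
\end{theorem}

The process consists of $\half$ copies of a two-state MDP whose value space has two concave boundary chains that are hidden from each other (Appendix~\ref{sec:mdps}).

\subsection{The Upper Bound Theorem}\label{sec:main}

Theorems~\ref{th:partition}, \ref{th:cover} and~\ref{th:lower} together give our main result.

\begin{theorem}[Upper Bound Theorem]\label{th:main}
For all $d,m\ge2$,
\[
(2m-2)^{\half}\ \le\ \kappa(d,m)\ \le\ \min\big\{24^d\,m^{d/2},\ \ 40^d\,d!\,m^{\half}\big\}.
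\]
The lower bound holds already for the whole space $\V$ of a $d$-state MDP. In particular:
\begin{enumerate}[(i)]
\item for every fixed $d$, we have $\kappa(d,m)=\Theta(m^{\half})$;
\item for all even $d$ and all $m$, we have $(2m-2)^{d/2}\le\kappa(d,m)\le(576\,m)^{d/2}$.
\end{enumerate}
\end{theorem}

The name refers to the upper bound theorem of \citet{mcmullen1970}, by which a convex polytope of fixed dimension $d$ with $N$ facets has $O(N^{\half})$ faces. The gain over the earlier bound $(O(m))^d$ concerns large action sets. For bounded $m$, the lower bound shows that exponential growth in $d$ is unavoidable.

\section{Related Work}

\noindent\textbf{Geometry of Value Functions.} The polytope was introduced by \citet{dadashi2019}. \citet{bellemare2019} showed that its convex hull has at most $2^n$ vertices, whatever the number of actions. Theorem~\ref{th:lower} shows that no such bound holds for the pieces of $\V$ itself. The two closest works are those of \citet{wang2022}, who wrote $\V$ as the union of all deterministic brackets, and \citet{wu2022}, who related $\V$ to the arrangement of the $nm$ hyperplanes $\ell_{s,a}=0$. \citet{anderson2026} give semi-algebraic descriptions under partial observability. We know of no earlier upper bound with exponent below $n$, and of no earlier lower bound on the number of pieces.

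\medskip
\noindent\textbf{Arrangements of Polyhedra.} In fixed dimension $d$, an arrangement of $k$ convex polyhedra with $N$ facets in total has $O(k^{\lceil d/2\rceil}N^{\half})$ faces \citep{aronov2025}. A bound on faces does not by itself bound convex pieces: a polyhedron in $\R^3$ can need quadratically many pieces in its number of faces \citep{chazelle1984}. Bounding cover numbers by mutually invisible points is standard \citep[see][]{matousek1999}, as is the use of products of polygons to reach the exponent $\half$.

\medskip
\noindent\textbf{Random Sampling.} Proposition~\ref{prop:random} combines the sampling method of \citet{clarkson1989} with the argument by which \citet{seidel1995} proved the asymptotic upper bound theorem. Our Lemma~\ref{lem:halves} is a version of that argument. The closest result of this kind is due to \citet{kaplan2011}. They overlay all the minimization diagrams that arise while one family of $N$ hyperplanes is inserted in random order, and they bound the expected size by $O(N^{d/2})$ in even dimension and $O(N^{\half}\log N)$ in odd dimension. We have to treat $k$ families, each stopped at its own time, with constants that are only exponential in $d$ and $k$. This is the purpose of the separate sampling rates and of the geometric mean.

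\section{Search in the Polytope}

In this section we consider the \emph{constrained value problem}. The input is an MDP and a convex polyhedron $Q\subseteq\R^\states$ given by linear inequalities, all with rational data of total length $L$. The task is to find a stationary policy $\pi$ with $V^\pi\in Q$, or to report that there is none. The constraints may, for example, bound the returns from several initial distributions, or the differences between them.

\subsection{Enumerating the Cells}

Solving one linear program for each face of the hyperplane arrangement takes time $(O(m))^nL^{O(1)}$. The partition of Theorem~\ref{th:partition} halves the exponent, because it can be generated one state at a time.

\begin{theorem}\label{th:algorithm}
There is a randomized algorithm for the constrained value problem that is always correct and runs in expected time $24^n\,m^{n/2}\,L^{O(1)}$.
\end{theorem}

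\subsection{Optimality of the Exponent}

We use the randomized form of the strong exponential time hypothesis \citep[SETH;][]{impagliazzo2001}. It states that for every $\varepsilon>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $N$ variables in time $2^{(1-\varepsilon)N}N^{O(1)}$.

\begin{theorem}\label{th:seth}
Assume SETH. For every $\varepsilon\in(0,1/2)$ and every function $\varphi$, no algorithm solves the constrained value problem in expected time $\varphi(n)\,m^{(1/2-\varepsilon)n}L^{O(1)}$. This holds even for $\gamma=1/2$.
\end{theorem}

The reduction uses the familiar device of splitting the variables into blocks \citep[e.g.][]{patrascu2010}. Each block is stored in two states, which explains the factor $1/2$.

\section{Discussion and Concluding Remarks}

We have shown that the value function polytope needs $\Theta(m^{\lfloor n/2\rfloor})$ convex pieces in the worst case for every fixed $n$, and we have determined this number up to a factor $2^{O(n)}$ for all even $n$. The same exponent governs, under SETH, the cost of searching the polytope under linear constraints.

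Two gaps remain. First, we have not tried to optimize the constants, and the factor between $2m-2$ and $576m$ is large. Second, for odd $d$ our bounds differ by a factor $2^{O(d)}\min\{\sqrt m,\,d!\}$. This is $2^{O(d)}$ when $m\le2^{O(d)}$, and it is constant when $d$ is fixed. We have not proved a bound $2^{O(d)}m^{\half}$ that holds for all odd $d$ and all $m$ at once.

\appendix
\section*{Appendix}

\section{Details of the Markov Decision Processes}\label{sec:mdps}

We use two MDPs with states $\{1,2\}$, actions $[m]$ and $\gamma\in(0,1)$. They differ only at state $2$.

\paragraph{State 1.} Action $a$ has reward $-a^2/2$. It moves to state $2$ with probability $a/m$ and otherwise stays. In the linear coordinates
\[
u=\frac{\gamma}{m}\big(V(2)-V(1)\big),\qquad w=(1-\gamma)V(1),
\]
we have $V(2)=w/(1-\gamma)+mu/\gamma$ and
\begin{equation}\label{eq:state1}
\ell_{1,a}=au-\frac{a^2}{2}-w=\Big(\frac{u^2}{2}-w\Big)-\frac{(u-a)^2}{2}.
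\end{equation}
By Lemma~\ref{lem:description}, no point with $w>u^2/2$ is a value function. For $j\in[m]$, let $z_j$ be the point $(u,w)=(j,j^2/2)$. Then
\begin{equation}\label{eq:zj}
\ell_{1,a}(z_j)=-(a-j)^2/2,
\end{equation}
so $z_j$ satisfies the condition of Lemma~\ref{lem:description} at state $1$.

\paragraph{The process $\mathcal M_1$.} State $2$ is absorbing. Action $1$ has reward $0$, and the other actions have reward $R=m^2/2+(1-\gamma)m^2/\gamma$. We have $\ell_{2,a}=r(2,a)-(1-\gamma)V(2)$ and $0\le(1-\gamma)z_j(2)\le R$. Hence $z_1,\dots,z_m$ are value functions of $\mathcal M_1$.

\paragraph{The process $\mathcal M_2$.} Let $z'$ be the point $(u,w)=(m,\,m^2/2-1/8)$, and introduce the affine coordinates
\[
u'=m-u,\qquad w'=(1-\gamma)\big(V(2)-z'(2)\big),
\]
which vanish at $z'$. Let $\delta\in(0,1]$ be a parameter. At state $2$, an action $a\le m-1$ moves to state $1$ with probability $a/m$ and otherwise stays, and its reward is $am-\delta a^2/2+(1-\gamma)z'(2)$. Action $m$ stays and has reward $0$. Thus
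\begin{equation}\label{eq:state2}
\ell_{2,a}=au'-\frac{\delta a^2}{2}-w'=\Big(\frac{u'^2}{2\delta}-w'\Big)-\frac{(u'-\delta a)^2}{2\delta}\quad(a\le m-1),
\qquad \ell_{2,m}=-(1-\gamma)V(2).
\end{equation}
For $j\in[m-1]$, let $z'_j$ be the point $(u',w')=(\delta j,\,\delta j^2/2)$.

\section{Notation for the Proofs}\label{sec:notation}

Consider an obstacle system. Its functions are indexed by $E=E_0\cup E_1\cup\dots\cup E_k$, where $E_0=\{0\}\times[d]$ and $E_s=\{s\}\times[m]$ for $s\in[k]$.

\begin{itemize}
\item The system is \emph{simple} if, at every point, the functions that vanish there have linearly independent gradients. In particular, at most $d$ of them vanish. The remaining items refer to simple systems.

\item A \emph{node} is a point $v$ at which exactly $d$ functions vanish. We write $B(v)\subseteq E$ for their indices. The set $B(v)$ determines $v$.

\item We fix a vector $c$ that is a combination of $\nabla g_{0,1},\dots,\nabla g_{0,d}$ with positive coefficients and is not in the span of any $d-1$ gradients of the system. It exists because finitely many proper subspaces cannot cover an open set. The function $\langle c,\cdot\rangle$ is bounded above on $O$, and $O$ contains no line.

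\item At a node $v$ there is a unique expansion $c=\sum_{i\in B(v)}\lambda_i\nabla g_i$, and every $\lambda_i$ is nonzero. Consequently
\begin{equation}\label{eq:multipliers}
\langle c,x-v\rangle=\sum_{i\in B(v)}\lambda_i\,g_i(x)\qquad\text{for all }x\in\R^d.
\end{equation}
We let $B^+(v)=\{i:\lambda_i>0\}$ and $B^-(v)=\{i:\lambda_i<0\}$.

\item For $W\subseteq E$, a node $v$ is \emph{$W$-feasible} if $B(v)\subseteq W$ and $g_i(v)\le0$ for all $i\in W$.
\end{itemize}

\section{Supplementary Results}

\begin{lemma}\label{lem:perturb}
For every obstacle system and every $\eta>0$ there are numbers $\epsilon_i\in(0,\eta)$, $i\in E$, such that the functions $g_i-\epsilon_i$ for $i\in E_0$ and $g_i+\epsilon_i$ for $i\notin E_0$ form a simple system.
\end{lemma}

\begin{proof}
For each subfamily with dependent gradients, fix a nontrivial relation $\sum_i\alpha_i\nabla g_i=0$. Then $\sum_i\alpha_ig_i$ is a constant $\beta$. The perturbed subfamily can have a common zero only if $\beta+\sum_i\pm\alpha_i\epsilon_i=0$, where the signs are those of the perturbation. This equation defines a hyperplane in the space of vectors $\epsilon$. Choose $\epsilon\in(0,\eta)^E$ outside these finitely many hyperplanes.
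\end{proof}

\begin{lemma}\label{lem:halves}
In a simple system, let $v$ and $v'$ be $W$-feasible nodes. If $B^-(v)=B^-(v')$ or $B^+(v)=B^+(v')$, then $v=v'$.
\end{lemma}

\begin{proof}
Suppose that $B^-(v)=B^-(v')$, and apply \eqref{eq:multipliers} with $x=v'$. The terms with $i\in B^-(v)$ vanish. The other terms are nonpositive, since $B^+(v)\subseteq W$ and $v'$ is $W$-feasible. Hence $\langle c,v'-v\rangle\le0$, and by symmetry equality holds. Every term therefore vanishes, so $g_i(v')=0$ for all $i\in B(v)$, and $v'=v$. If $B^+(v)=B^+(v')$, the same argument applies with all terms nonnegative.
\end{proof}

For the next lemma, the system need not be simple. Let $h_s=\max_ag_{s,a}$, and define the convex polyhedra
\[
\Gamma_{s,a}=\{x:\ g_{s,a}(x)=0\text{ and }g_{s,b}(x)\le0\text{ for all }b\}.
\]
For a convex polyhedron $G$ and $J\subseteq[k]$, let $f(G,J)$ be the number of pairs $(I,(a_s)_{s\in I})$ such that $I\subseteq J$ and $G\cap\bigcap_{s\in I}\Gamma_{s,a_s}\ne\emptyset$. The pair with $I=\emptyset$ is counted if $G\ne\emptyset$. A tuple of distributions $(p_s)_{s\in J}$ \emph{certifies} a point $x$ if $g_{s,p_s}(x)\ge0$ for all $s\in J$.

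\begin{lemma}\label{lem:recursion}
There is a list of at most $|J|!\,f(G,J)$ tuples $(p_s)_{s\in J}$ such that every point of
\[
X(G,J)=\{x\in G: h_s(x)\ge0\text{ for all }s\in J\}
\]
is certified by a tuple in the list.
\end{lemma}

\begin{proof}
We use induction on $|J|$, for all $G$ simultaneously. If $G=\emptyset$, take the empty list. If $G\neq\emptyset$ and $J=\emptyset$, take the list consisting of the empty tuple. Otherwise there are two cases.

\emph{Case 1: some $o\in G$ has $h_s(o)<0$ for all $s\in J$.} For every $t\in J$ and $a\in[m]$, take the list for $(G\cap\Gamma_{t,a},\,J\setminus\{t\})$, and extend each of its tuples by letting $p_t$ be the point mass at $a$. For fixed $t$, the sum $\sum_af(G\cap\Gamma_{t,a},J\setminus\{t\})$ counts those pairs in $f(G,J)$ that have $t\in I$. We therefore obtain at most $|J|\,(|J|-1)!\,f(G,J)$ tuples.

Let $x\in X(G,J)$. The continuous function $\min_{s\in J}h_s$ is negative at $o$ and nonnegative at $x$, so it vanishes at a point $y\ne o$ of the segment $[o,x]\subseteq G$. Then $y\in\Gamma_{t,a}$ for some $t\in J$ and some $a$, and $y\in X(G\cap\Gamma_{t,a},J\setminus\{t\})$. Since $g_{t,a}(y)=0$, one of the extended tuples certifies $y$. For this tuple, each affine function $g_{s,p_s}$ is negative at $o$ and nonnegative at $y$. It is therefore nonnegative at $x$, which lies on the ray from $o$ through $y$, at or beyond $y$.

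\emph{Case 2: there is no such $o$.} The image of $G$ under the affine map $(g_{s,a})_{s\in J,a\in[m]}$ is a nonempty convex set disjoint from the open negative orthant. Separating the two sets gives weights $\mu_{s,a}\ge0$, not all zero, such that $\sum_{s,a}\mu_{s,a}g_{s,a}\ge0$ on $G$. Let $T$ be the set of $t\in J$ with $\sum_a\mu_{t,a}>0$. For $t\in T$, let $p_t$ be the distribution proportional to $(\mu_{t,a})_a$. Every $x\in G$ then satisfies $g_{t,p_t}(x)\ge0$ for some $t\in T$.

For each $t\in T$, extend the tuples in the list for $(G,J\setminus\{t\})$ by $p_t$. Since $X(G,J)\subseteq X(G,J\setminus\{t\})$, every point of $X(G,J)$ is certified by one of these tuples. Since $f(G,J\setminus\{t\})\le f(G,J)$, there are at most $|J|!\,f(G,J)$ of them.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:description}]
The map $V\mapsto(\ell_{s,\pi_s}(V))_{s\in\states}=r_\pi-(I-\gamma P^\pi)V$ is an affine bijection of $\R^\states$, which gives the first statement.

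By the Bellman equation, $V=V^{\pi'}$ if and only if $\ell_{s,\pi'_s}(V)=0$ for all $s$. When $\pi'$ agrees with $\pi$ outside $\free$, the equations for $s\notin\free$ say that $V\in H$. For $s\in\free$, there is a distribution $p$ with $\ell_{s,p}(V)=0$ exactly when $\min_a\ell_{s,a}(V)\le0\le\max_a\ell_{s,a}(V)$. In that case a mixture of a minimizing and a maximizing action works. The choices at different states are independent, which proves the formula for $\VF$.

A bracket is a convex polyhedron, and the formula shows that it lies in $\VF$. It is bounded because every value function has entries at most $\max_{s,a}|r(s,a)|/(1-\gamma)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
\emph{Step 1: reduction to simple systems.} Define the closed polyhedra
\[
Z(\mathbf a)=\{x\in O:\ g_{s,a_s}(x)\ge0\text{ and }g_{s,b}(x)\le0\text{ for all }s\text{ and }b\prec_sa_s\}.
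\]
For each choice of the orders and each $\mathbf a$ with $C(\mathbf a)\ne\emptyset$, fix a point of $C(\mathbf a)$. There are finitely many such points. If $\eta$ is small enough, the perturbation of Lemma~\ref{lem:perturb} keeps $g_{s,b}$ negative at each of them where it was negative. It also preserves the inequalities $g_{s,a_s}\ge0$ and $g_{0,j}\le0$. Each fixed point thus lies in the corresponding set $Z(\mathbf a)$ of the perturbed system. It suffices to bound the expected number of nonempty sets $Z(\mathbf a)$ in a simple system.

\emph{Step 2: charging to nodes.} For a node $v$ and $s\in[k]$, let
\[
B_s(v)=\{b:g_{s,b}(v)=0\},\qquad D_s(v)=\{b:g_{s,b}(v)>0\}.
\]
Fix the orders, and suppose that $Z(\mathbf a)\ne\emptyset$. Since $Z(\mathbf a)\subseteq O$, the function $\langle c,\cdot\rangle$ attains its maximum over $Z(\mathbf a)$ at a vertex $v$. At least $d$ defining inequalities of $Z(\mathbf a)$ are tight at $v$. By simplicity exactly $d$ are tight and no other function vanishes, so $v$ is a node. By the optimality conditions of linear programming, $c$ is a nonnegative combination of the outer normals of the tight inequalities. Hence $B^-(v)$ consists exactly of the elements of $B(v)$ of the form $(s,a_s)$. Moreover, every $b\in B_s(v)$ satisfies $b\preceq_sa_s$, and every $b\in D_s(v)$ satisfies $a_s\preceq_sb$. The node $v$ therefore has two properties:
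\begin{enumerate}[(a)]
\item $v\in O$, $B^-(v)\cap E_0=\emptyset$, and $|B^-(v)\cap E_s|\le1$ for all $s\in[k]$;
\item for all $s\in[k]$, every element of $B_s(v)$ precedes every element of $D_s(v)$ in $\prec_s$.
\end{enumerate}
The node determines $\mathbf a$. Indeed, if $B^-(v)$ contains an index $(s,a)$, then $a_s=a$. Otherwise $g_{s,a_s}(v)>0$, and $a_s$ is the $\prec_s$-first element of $D_s(v)$. The number of nonempty sets $Z(\mathbf a)$ is thus at most the number of nodes satisfying (a) and (b). Only property (b) depends on the orders.

\emph{Step 3: nodes of one type.} The \emph{type} of a node satisfying (a) consists of the set $B_0=B(v)\cap E_0$ and the numbers $b_s^\pm=|B^\pm(v)\cap E_s|$ for $s\in[k]$. Fix a type. Put $b_s=b_s^++b_s^-$ and $I=\{s:b_s\ge1\}$, and note that $|B_0|+\sum_sb_s=d$. Let $\nu_s(v)=|D_s(v)|$. A node $v$ of this type satisfies (b) with probability
\[
\prod_{s\in I}\frac{b_s!\,\nu_s(v)!}{(b_s+\nu_s(v))!}
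=\prod_{s\in I}\int_0^1 b_s\,t^{b_s-1}(1-t)^{\nu_s(v)}\,dt .
\]
Summing over the nodes of this type, the expected number that satisfy (b) is
\begin{equation}\label{eq:integral}
\int_{(0,1]^I}\Phi(\mathbf t)\prod_{s\in I}\frac{b_s\,dt_s}{t_s},
\qquad\text{where}\quad
\Phi(\mathbf t)=\sum_v\prod_{s\in I}t_s^{b_s}(1-t_s)^{\nu_s(v)} .
\end{equation}

Fix $\mathbf t$. For $s\in I$, form $W_s$ by keeping each element of $E_s$ independently with probability $t_s$, and let $W=E_0\cup\bigcup_{s\in I}W_s$. A node of our type lies in $O$. It is therefore $W$-feasible exactly when, for each $s\in I$, the set $W_s$ contains the $b_s$ indices corresponding to $B_s(v)$ and none of the $\nu_s(v)$ indices corresponding to $D_s(v)$. Hence $\Phi(\mathbf t)$ is the expected number of $W$-feasible nodes of this type.

For such a node, $B^+(v)$ consists of $B_0$ and a $b^+_s$-element subset of each $W_s$, while $B^-(v)$ consists of a $b_s^-$-element subset of each $W_s$. By Lemma~\ref{lem:halves}, the number of these nodes is at most $\prod_{s\in I}\binom{|W_s|}{b_s^+}$, and also at most $\prod_{s\in I}\binom{|W_s|}{b_s^-}$. The sets $W_s$ are independent, and $\mathbb E\binom{|W_s|}{j}=\binom mjt_s^j\le(mt_s)^j$. Therefore
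\[
\Phi(\mathbf t)\le\min\Big\{\prod_{s\in I}(mt_s)^{b_s^+},\ \prod_{s\in I}(mt_s)^{b_s^-}\Big\}\le\prod_{s\in I}(mt_s)^{b_s/2}.
\]
Since $\int_0^1b\,t^{b/2-1}\,dt=2$ for every $b\ge1$, the integral \eqref{eq:integral} is at most
\[
2^{|I|}\,m^{\sum_sb_s/2}\le2^{|I|}\,m^{d/2}.
\]

\emph{Step 4: summing over types.} By (a), we have $b_s^-\in\{0,1\}$, so each value $b_s\ge1$ arises from two pairs $(b_s^+,b_s^-)$. The sum of $2^{|I|}$ over all types is thus at most the coefficient of $\zeta^d$ in
\[
\Psi(\zeta)=(1+\zeta)^d\Big(1+4\sum_{b\ge1}\zeta^b\Big)^k .
\]
All coefficients of $\Psi$ are nonnegative, so this one is at most $3^d\,\Psi(1/3)=4^d\,3^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:partition}]
Identify $H$ with $\R^d$ and $\free$ with $[d]$. For each $\sigma\in\{\pm1\}^d$, define
\begin{equation}\label{eq:system}
g_{0,s}=\sigma_s\,\ell_{s,\pi_s},\qquad g_{s,a}=\sigma_s\,\ell_{s,a}\qquad(s\in[d],\ a\in[m]),
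\end{equation}
restricted to $H$. By Lemma~\ref{lem:description}, this is an obstacle system with parameters $(d,d,m)$. Write $C_\sigma(\mathbf a)$ for its sets from Proposition~\ref{prop:random}. They are convex, and
\[
C_\sigma(\mathbf a)\subseteq\{V\in H:\ \sigma_s\ell_{s,\pi_s}(V)\le0\le\sigma_s\ell_{s,a_s}(V)\text{ for all }s\}.
\]
The right-hand side is a deterministic bracket, so $C_\sigma(\mathbf a)\subseteq\VF$.

The set of points of $\VF$ with label $(\sigma,\mathbf a)$ is the intersection of $C_\sigma(\mathbf a)$ with the open half-spaces $\ell_{s,\pi_s}>0$ for those $s$ with $\sigma_s=-1$. Hence each cell is convex and lies in a deterministic bracket. The cells partition $\VF$ because each point has exactly one label. By Proposition~\ref{prop:random}, their expected number is at most $2^d\cdot4^d3^dm^{d/2}=24^dm^{d/2}$. Some choice of the orders gives no more cells than this, and the brackets containing those cells have union $\VF$.
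\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Put $q=\half$ and $\Lambda=20^d\,d!\,m^q$. Suppose first that the system is simple. By Lemma~\ref{lem:recursion}, it suffices to show that $f(O,[d])\le20^dm^q$.

Fix $I\subseteq[d]$. Let $W=E_0\cup\bigcup_{s\in I}E_s$ and $K=\{x:g_i(x)\le0\text{ for all }i\in W\}$. If the set $O\cap\bigcap_{s\in I}\Gamma_{s,a_s}$ is nonempty, it is a face of $K$. Since $K$ contains no line, this face contains a vertex $v$ of $K$. By simplicity, $v$ is a $W$-feasible node, and $\{(s,a_s):s\in I\}\subseteq B(v)$. Each node therefore accounts for at most $2^d$ tuples $(a_s)_{s\in I}$.

For every node, one of $B^+(v)$ and $B^-(v)$ has at most $q$ elements. By Lemma~\ref{lem:halves}, the number of $W$-feasible nodes is at most
\[
2\sum_{j=0}^q\binom{d(m+1)}{j}\le2\Big(\frac{e\,d(m+1)}{q}\Big)^q\le2\,(12.5\,m)^q\le25^qm^q\le5^dm^q .
\]
Here we used $q\ge1$, $d\le3q$, $m+1\le3m/2$ and $9e/2<12.5$. Summing over the $2^d$ sets $I$ gives $f(O,[d])\le20^dm^q$.

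Now consider an arbitrary system. For each positive integer $j$, apply Lemma~\ref{lem:perturb} with $\eta=1/j$. The exterior of the perturbed system contains $X$. We obtain a list, which we pad to exactly $\Lambda$ tuples, such that every $x\in X$ satisfies $g_{s,p_s}(x)\ge-1/j$ for all $s$ for some tuple in the list. These lists lie in a compact product of simplices, so they converge along a subsequence. For a given $x\in X$, some position in the list works for infinitely many $j$ in the subsequence. The limiting tuple in that position certifies $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
For each $\sigma\in\{\pm1\}^d$, apply Proposition~\ref{prop:cover} to the system \eqref{eq:system}. To each tuple $(p_s)$ in its list, associate the bracket
\[
\{V\in H:\ \sigma_s\ell_{s,\pi_s}(V)\le0\le\sigma_s\ell_{s,p_s}(V)\text{ for all }s\}.
\]
This gives at most $2^d\cdot20^d\,d!\,m^{\half}$ brackets, all contained in $\VF$. By Lemma~\ref{lem:description}, each $V\in\VF$ lies in the exterior of the system with $\sigma_s=\sigma_s(V)$, and hence in one of these brackets.
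\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We first show that, for small $\delta$, the $2m-2$ points $z_1,\dots,z_{m-1},z'_1,\dots,z'_{m-1}$ are value functions of $\mathcal M_2$ and that their pairwise midpoints are not.

All these points have $V(2)>0$, so $\ell_{2,m}<0$ at each of them and at their midpoints. The residuals at state $1$ do not depend on $\delta$, and $z'_j\to z'$ as $\delta\to0$.

\emph{The points $z_j$, $j\le m-1$.} The condition of Lemma~\ref{lem:description} at state $1$ holds by \eqref{eq:zj}. Both $u$ and $w$ are smaller at $z_j$ than at $z'$, so $w'<0$ at $z_j$. Also $u'\ge1$ there. Hence $\ell_{2,1}(z_j)=u'-\delta/2-w'>0$, and the condition at state $2$ holds.

\emph{The points $z'_j$.} By \eqref{eq:state2}, we have $\ell_{2,j}(z'_j)=0$, which gives the condition at state $2$. By \eqref{eq:state1}, we have $\ell_{1,m}(z')=1/8>0$ and $\ell_{1,1}(z')=1/8-(m-1)^2/2<0$. These strict inequalities persist at $z'_j$ for small $\delta$, which gives the condition at state $1$.

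\emph{Midpoints.} There are three kinds.
\begin{itemize}
\item At the midpoint of $z_i$ and $z_j$, $i\ne j$, we have $u^2/2-w=-(i-j)^2/8<0$. All residuals at state $1$ are negative by \eqref{eq:state1}.
\item At the midpoint of $z_i$ and $z'$, where $i\le m-1$, we have $u^2/2-w=1/16-(m-i)^2/8<0$. For small $\delta$ this quantity is also negative at the midpoint of $z_i$ and $z'_j$. Again all residuals at state $1$ are negative.
\item At the midpoint of $z'_i$ and $z'_j$, $i\ne j$, we have $u'^2/(2\delta)-w'=-\delta(i-j)^2/8<0$. All residuals at state $2$ are negative by \eqref{eq:state2}.
\end{itemize}
By Lemma~\ref{lem:description}, none of these midpoints is a value function. In particular, the $2m-2$ points are distinct.

Now take the disjoint union of $\half$ copies of $\mathcal M_2$. If $d$ is odd, add one absorbing state with reward $0$. The value space is the product of the value spaces of the components. Choosing one of the $2m-2$ points in each copy gives $(2m-2)^{\half}$ value functions. Any two of them differ in some copy, so their midpoint is not a value function.
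\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Brackets are convex polytopes contained in $\VF$, so Theorems~\ref{th:partition} and~\ref{th:cover} give the upper bounds. A convex subset of $\V$ contains at most one of the points of Theorem~\ref{th:lower}, which gives the lower bound. Statements (i) and (ii) follow, since $2m-2\ge m$ and $24^2=576$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:algorithm}]
Take $\free=\states=[n]$, let $\pi$ be any deterministic policy, and draw the orders at random. Fix $\sigma\in\{\pm1\}^n$. For $0\le k\le n$, consider the system \eqref{eq:system} with only its first $k$ obstacles, and denote its sets from Proposition~\ref{prop:random} by $C_\sigma(a_1,\dots,a_k)$. Appending an action to a tuple can only shrink the set. The tuples with nonempty sets thus form a tree, rooted at the empty tuple. By Proposition~\ref{prop:random}, the expected number of tuples at depth $k$ is at most $4^n3^km^{n/2}$.

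We traverse this tree for each $\sigma$. At depth $k<n$ we test the $m$ possible extensions for nonemptiness. At depth $n$ we test whether the set meets $Q$. Each test concerns a system of strict and weak linear inequalities of size polynomial in $L$. Linear programming decides it, and returns a rational solution if there is one, in polynomial time \citep{schrijver1986}. The expected total time is at most $2^n\cdot4^n3^nm^{n/2}L^{O(1)}$.

By the proof of Theorem~\ref{th:partition}, the union of the sets at depth $n$, over all $\sigma$, is exactly $\V$. The algorithm therefore finds a point $V\in\V\cap Q$ whenever one exists. A policy with value $V$ is obtained by mixing two actions at each state, as in the proof of Lemma~\ref{lem:description}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seth}]
Suppose that an algorithm runs in expected time $\varphi(n)\,m^{(1/2-\varepsilon)n}L^{\beta}$, where $\beta\ge1$. Fix any $k$, and put $q=\lceil k\beta/\varepsilon\rceil$. Given a $k$-CNF formula on $N$ variables, pad the variables and split them into $q$ blocks of size $\lceil N/q\rceil$. Let $m=2^{\lceil N/q\rceil}$, and identify the assignments of each block with $[m]$.

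The MDP is the disjoint union of $q$ copies of $\mathcal M_1$ with $\gamma=1/2$, so $n=2q$. We write $\ell^{(i)}_{1,a}$ for the residuals at state $1$ of copy $i$. The polyhedron $Q$ has two kinds of constraints.

First, the values in each copy must lie in the convex hull of $z_1,\dots,z_m$. This takes $O(m)$ inequalities per copy. By strict convexity of the parabola, every point of the hull other than the $z_j$ has $w>u^2/2$ and is not a value function. The value functions that satisfy these constraints are thus exactly the points $(z_{j_1},\dots,z_{j_q})$. They correspond to the truth assignments.

Second, consider a clause, and let $T$ be the set of at most $k$ blocks that contain its variables. For each partial assignment $(a_i)_{i\in T}$ that falsifies the clause, impose
\[
\sum_{i\in T}\ell^{(i)}_{1,a_i}(V)\le-\tfrac12 .
\]
By \eqref{eq:zj}, the point $(z_{j_1},\dots,z_{j_q})$ violates this inequality exactly when $j_i=a_i$ for all $i\in T$.

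Hence $\V\cap Q\neq\emptyset$ if and only if the formula is satisfiable. For fixed $k$, the instance has length $L\le m^kN^{O(1)}$ and can be built in time $m^kN^{O(1)}$. Since $k\beta\le\varepsilon q$, we decide satisfiability in expected time
\[
\varphi(2q)\,m^{(1-2\varepsilon)q+k\beta}N^{O(1)}\le m^{(1-\varepsilon)q}N^{O(1)}\le2^{(1-\varepsilon)N}N^{O(1)},
\]
where factors that depend only on $k$, $\beta$ and $\varepsilon$ are absorbed into $N^{O(1)}$. Stopping the computation after a constant multiple of this time gives a bounded-error algorithm. As $\varepsilon$ does not depend on $k$, this contradicts SETH.
\end{proof}

\end{document}
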